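\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\im}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\centerline{\LARGE\bf On the joint eigenvalue distribution of}
\medskip
\centerline{\LARGE\bf large orthonormalized random matrices}
\bigskip\bigskip

\begin{quote}
Let $Z$ be an $n\times n$ matrix with i.i.d.\ complex entries of rotation
invariant density $e^{-V}$. Assume that $V$ is $C^2$ with polynomially bounded
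second derivatives and that the density satisfies a Poincar\'e inequality. Let
$Q$ be the unitary obtained from $Z$ by the Gram--Schmidt procedure or by polar
decomposition. It is shown that the joint distribution of all the $n$
eigenvalues of $Q$ is within $O(n^{-c})$ of the Haar unitary one in total
variation. The entries need not be close to Gaussian, and no moments are matched.
\end{quote}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A random unitary matrix is given by a probability measure on the compact group
$\mathcal U(n)$, and the basic example is the Haar measure. The eigenvalues
$e^{\im\theta_1},\dots,e^{\im\theta_n}$ of a Haar unitary have the joint
distribution
\begin{equation}\label{weyl}
\frac1{n!}\prod_{j<l}|e^{\im\theta_j}-e^{\im\theta_l}|^2\,
\prod_{j=1}^n\frac{d\theta_j}{2\pi}.
\end{equation}
The usual way to construct a Haar unitary is to orthonormalize the columns of a
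matrix $Z$ with independent standard complex normal entries \cite{Me,PR}. The
procedure can also be applied when the i.i.d.\ entries are not normal. The
resulting unitary $Q$ is then far from Haar distributed. Its first column is
proportional to that of $Z$, so for large $n$ the law of the entries can be
read off from $Q$, up to scale.

Diaconis and Shahshahani \cite{DS} proved that the traces of the first few
powers of a Haar unitary are asymptotically independent and normal. Petz and
R\'effy \cite{PR} gave a proof which uses very little of the Haar measure:
orthogonality, the size of the entries, and invariance under permutations and
phase changes of rows and columns. This suggests asking how much of
(\ref{weyl}) survives when the Gaussian matrix in their construction is
replaced by another one with such symmetries.

We show that all of it survives. Suppose that the entries of $Z$ are i.i.d.\
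with a rotation invariant density $e^{-V}$, where $V$ is $C^2$ with polynomially
bounded second derivatives, and that this density satisfies a Poincar\'e
inequality. Then, for a Haar unitary $U$,
\begin{equation}\label{claim}
\sup_B\big|\Prob(\operatorname{spec}Q\in B)-\Prob(\operatorname{spec}U\in B)\big|
=O(n^{-c}),
\end{equation}
where $B$ runs over all Borel sets of $n$-point configurations and $c>0$ is an
absolute constant. The same holds for the unitary factor in the polar
decomposition of $Z$. This is Theorem \ref{main}. Thus every limit law for the
spectrum of Haar unitaries, on any scale, holds for $Q$.

Sect.~2 contains the assumptions and the first properties of $Q$. In Sect.~3 the
invariance under permutations and phases is turned into a martingale, by
eliminating rows and columns one at a time. Sect.~4 deduces rigidity of the
eigenvalues and the normality of the traces of low powers. Sect.~5 treats
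traces of the form $\Tr AQ^k$. In Sect.~6 these are recognized as Fourier
coefficients of the force which the non-Gaussian density exerts on the
eigenvalues. The force is not small. However, it is spread over many
directions, and the eigenvalues carry little information about it, so its high
frequencies average out. The convexity of the logarithmic interaction in
(\ref{weyl}) then gives (\ref{claim}).

Universality theorems usually concern local or linear statistics. See
\cite{ESY,TV} for Wigner matrices, and \cite{HHW,MO} for recent results on
regular graphs and quantum graphs. For Wigner matrices the analogue of
(\ref{claim}) is false, since the fluctuation of the trace of the square
depends on the fourth moment of the entries. Total variation estimates are
known for the Haar measure itself, for example for growing families of traces
\cite{JL} and for truncations \cite{Ji}. We are not aware of an earlier theorem
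on the whole joint eigenvalue distribution of the matrices considered here.

Several tools come from elsewhere. The elimination map is the one used by
Neretin \cite{Ne} for Haar measure, and the product formula for the determinant
is analogous to that of Bourgade, Hughes, Nikeghbali and Yor \cite{BHNY}. Lemma
\ref{diag} is an eigenstate thermalization bound, of the kind proved for Wigner
matrices in \cite{CES}. Strengthening the convexity of a logarithmic gas by a
quadratic term and applying the logarithmic Sobolev inequality is an idea of
Erd\H os, Schlein and Yau \cite{ESY}. We produce that term by conditioning on a
noisy observation, as in stochastic localization \cite{EM}.

\section{Orthonormalized random matrices}

Let $Z$ be an $n\times n$ matrix with independent entries of density $e^{-V}$
on $\C$, where $V$ does not depend on $n$. We assume the following.
\begin{itemize}
\item[(A1)] $V(z)$ depends only on $|z|$.
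\item[(A2)] $V$ is $C^2$ and its second derivatives grow at most polynomially.
\item[(A3)] There is a constant $C$ such that
$\operatorname{Var}g(Z_{11})\le C\,\E|\nabla g(Z_{11})|^2$ for all smooth $g$.
\end{itemize}
Condition (A3) holds whenever $V$ is the sum of a convex and a bounded function.
Examples are the densities proportional to $\exp(-|z|^4)$ and
$\exp(-\sqrt{1+|z|^2})$. Another is the uniform distribution on the unit circle
convolved with a complex normal distribution of any fixed positive variance.
By scaling we may suppose that $\E|Z_{11}|^2=1$.

We write $Q=Q(Z)$ either for the Gram--Schmidt orthonormalization of the columns
of $Z$ or for $(ZZ^*)^{-1/2}Z$. In both cases
\begin{equation}\label{equiv}
Q(UZ)=UQ(Z)\qquad (U\in\mathcal U(n)).
\end{equation}

Throughout, $n$ is large and $L=(\log n)^2$. The Euclidean and operator norms
are denoted by $\|\cdot\|$, and the Hilbert--Schmidt norm by $\|\cdot\|_2$. We
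write $x\lesssim y$ for $x=O(y)$. Constants may depend on $V$ and on fixed
exponents. An event holds \emph{with overwhelming probability} (w.o.p.) if its
complement has probability $O(n^{-D})$ for every $D$.

We shall often use Freedman's inequality \cite{Fr}. For a complex martingale
starting at $0$ with increments bounded by $J$, the probability that its modulus
reaches $s$ while the sum of the conditional variances is at most $v$ does not
exceed $4\exp(-cs^2/(v+Js))$. In particular, the martingale stays below
$L(\sqrt v+J)$ w.o.p.\ as long as that sum is at most $v$.

\begin{lemma}\label{flat}
W.o.p.\ all entries of $Q$ have modulus at most $n^{-1/10}$.
\end{lemma}

\begin{proof}
The Poincar\'e inequality tensorizes and implies exponential concentration
\cite{Le}. Hence a $1$-Lipschitz function of the entries is w.o.p.\ within $L$
of its mean. If $P$ is a projection of rank $r$ independent of a column $z$ of
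$Z$, then w.o.p.\ $\|Pz\|=\sqrt r+O(L)$ and the coordinates of $Pz$ are $O(L)$.

Put $k=\lfloor n^{3/4}\rfloor$ and $s=n^{1/4}$, and let $Z_1$ consist of the
first $n-k$ columns of $Z$. The trace of $(Z_1^*Z_1)^{-1}$ is the sum of the
inverse squared distances of each column of $Z_1$ from the span of the others.
So it is $O(n/k)$ w.o.p. Therefore
$\Theta=s^2(Z_1Z_1^*+s^2)^{-1}$ satisfies $\E\Tr\Theta\lesssim k$, and
$\E\Theta_{ii}\lesssim k/n$ by the symmetry of the rows. A Lipschitz function of
a self-adjoint matrix is Lipschitz in the Hilbert--Schmidt norm, with the same
constant. Applying this to $s^2/(x^2+s^2)$ and the self-adjoint dilation of
$Z_1$, we get $\Theta_{ii}\lesssim Ln^{-1/4}$ w.o.p.

In the Gram--Schmidt case the entries of the first $n-k$ columns of $Q$ are
$O(L/\sqrt k)$. The projection onto the span of the remaining columns is at most
$\Theta$, so their entries satisfy $|Q_{ij}|^2\le\Theta_{ii}$.

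In the polar case let $Q_s=(ZZ^*+s^2)^{-1/2}Z$. Its entries have mean zero by
(A1) and are $O(1/s)$-Lipschitz, so they are $O(L/s)$ w.o.p. Finally
$(Q-Q_s)(Q-Q_s)^*\le s^2(ZZ^*+s^2)^{-1}\le\Theta$.
\end{proof}

Let $p(Z)=\exp(-\sum V(Z_{ij}))$ be the density of $Z$. Let $\Gamma=\Gamma(Z)$
have the entries $\nabla V(Z_{ij})$, regarded as complex numbers, and put
\[
A(Z)=\frac{Z\Gamma^*-\Gamma Z^*}{2\im n}.
\]
This matrix is self-adjoint, and for every self-adjoint $H$
\begin{equation}\label{score}
\frac{d}{ds}\log p(e^{\im sH}Z)\Big|_{s=0}=n\Tr A(Z)H .
\end{equation}
Taking $H=I$ and using (A1), we see that $\Tr A(Z)=0$. Moreover, w.o.p.
\begin{equation}\label{norms}
\max|Z_{ij}|\le L,\qquad \|Z\|+\|\Gamma\|\lesssim\sqrt n,\qquad
\|A(Z)\|\lesssim1 .
\end{equation}
Indeed, the entries of $Z$ have exponential tails. After truncation at
$|Z_{ij}|=L$ both $Z$ and $\Gamma$ have independent centered entries with bounded
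fourth moments. The norm bounds follow from Lata\l a's estimate \cite{La} and
Talagrand's inequality for convex functions \cite{Le}.

A \emph{random monomial matrix} $M$ is a uniform permutation matrix whose
non-zero entries are replaced by independent uniform points of the unit circle.
Let $Z_0$ be a copy of $Z$ independent of $M$. By (A1) we may take $Z=MZ_0$.
With $W=Q(Z_0)$ we then have
\begin{equation}\label{coupling}
Q(Z)=M(WM)M^*,\qquad A(Z)=MA(Z_0)M^*.
\end{equation}
So in the next three sections we condition on $Z_0$ and study $U=WM$, where $W$
is a fixed unitary with entries bounded by $n^{-1/10}$. All estimates will be
uniform in $W$.

\section{Elimination of rows and columns}

We uncover the non-zero entries of $M$ one by one, in a uniformly random order
independent of $M$. At stage $r=n,n-1,\dots,1$ an $r\times r$ monomial submatrix
$M_r$ is still hidden. Let $M_{ab}=\omega$ be the next entry. Given the past,
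$a$, $b$ and $\omega$ are independent and uniform on the rows of $M_r$, the
columns of $M_r$ and the unit circle, respectively. We denote this conditional
expectation by $\E_r$.

Starting from a matrix $S_n$ with $\|S_n\|<1$, we define a \emph{chain} of
$r\times r$ matrices $S_r$. The rows of $S_r$ are labelled by the columns of
$M_r$ and vice versa. Writing $S=S_r$ and $S^+=S_{r-1}$, put
\begin{equation}\label{chain}
\gamma=S_{ba},\qquad h=\frac{\omega}{1-\omega\gamma},\qquad
S^+_{ij}=S_{ij}+hS_{ia}S_{bj}\quad(i\ne b,\ j\ne a).
\end{equation}

Extend a vector $x=(x_j)_{j\ne a}$ to $y$ by $y_a=h\sum_{j\ne a}S_{bj}x_j$. Then
$Sy$ consists of $S^+x$ and the coordinate $\bar\omega y_a$. It follows that
$\|S^+\|\le\|S\|$. Thus $S_r$ is a bounded holomorphic function of $S_n$ on the
open unit ball. On $\|S_n\|\le1-1/n$ its derivatives are polynomially bounded in
$n$, by Cauchy's estimate.

The matrix $I-S^+M_{r-1}$ is the Schur complement of the $(b,b)$ entry of
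$I-SM_r$. Consequently $(I-S_rM_r)^{-1}$ is a principal submatrix of
$(I-S_nM)^{-1}$, and
\begin{equation}\label{det}
\det(I-S_nM)=\prod_{r=1}^n(1-\omega_r\gamma_r).
\end{equation}

We need to compare two chains $S,S'$ driven by the same $M$ and the same order.
Averaged over $\omega$, the variable $h$ gives $0$ and $h\bar h'$ gives
$(1-\gamma\bar\gamma')^{-1}$. Set
\[
E=I-SS'^*,\qquad \alpha_b=E_{bb},\qquad \beta_a=1-(S'^*S)_{aa},
\]
\[
d=d(S,S')=\Tr E=\sum_b\alpha_b=\sum_a\beta_a,\qquad
\rho=\frac1r\Tr SS'^*=1-\frac dr .
\]
It is convenient to regard $S^+$ as an $r\times r$ matrix with zero row $b$ and
zero column $a$. With the coordinate vectors $e_a$, $e_b$ of the domain and of
the target of $S$, let
\[
\cR=I+he_a(e_b^*S-\bar\omega e_a^*),\qquad
\cL=I+h(Se_a-\bar\omega e_b)e_b^* .
\]

\begin{lemma}
Apart from row $b$, the matrices $S^+$ and $S\cR$ agree. Moreover
\begin{align}
S'^+-S^+&=\cL'(S'-S)\cR,\label{diff}\\
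\cR\cR'^*&=I+he_ae_b^*S+\bar h'S'^*e_be_a^*-h\bar h'\alpha_be_ae_a^*,\label{RR}\\
\cL'^*\cL&=I+hSe_ae_b^*+\bar h'e_be_a^*S'^*-h\bar h'\beta_ae_be_b^*,\label{LL}\\
d^+-d&=h(ES)_{ba}+\bar h'(S'^*E)_{ab}-h\bar h'\alpha_b\beta_a.\label{drec}
\end{align}
\end{lemma}

\begin{proof}
Since $1+h\gamma=\bar\omega h$, column $a$ of $\cR$ and row $b$ of $\cL$ vanish.
The first claim is now (\ref{chain}), and (\ref{diff}) follows from
$h'-h=hh'(\gamma'-\gamma)$. To get (\ref{RR}) and (\ref{LL}), multiply out and
use
$h\bar h'(2-\omega\gamma-\bar\omega\bar\gamma')=\bar\omega h+\omega\bar h'$.

Row $b$ of $S\cR$ is $\bar\omega h(e_b^*S-\gamma e_a^*)$. Hence
\[
\Tr S^+(S'^+)^*=\Tr S\cR\cR'^*S'^*-h\bar h'(1-\alpha_b-\gamma\bar\gamma').
\]
Inserting (\ref{RR}) and
$h\bar h'(1-\gamma\bar\gamma')=1+h\gamma+\bar h'\bar\gamma'$ gives (\ref{drec}).
\end{proof}

Let $R=n^\eta$, where $0<\eta\le1/11$ is fixed. Different values of $\eta$ will
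be used later. Whenever an argument relies on an estimate which holds w.o.p.,
we stop the process when the estimate first fails. All variables whose moments
we take are polynomially bounded, so this changes expectations by $O(n^{-D})$
for every $D$.

\begin{lemma}\label{law}
Let $S_n,S_n'$ have norm at most $1-1/n$ and entries of modulus at most $1/R$.
Then the following hold w.o.p.
\begin{itemize}
\item[(a)] For $r\ge R$ the entries of $S_r$ have modulus at most $R^{-2/5}$.
\item[(b)] If $|d_n|\ge R$ and $w=\rho_n$, then for $r\ge R$ we have
$|d_r|\le2|d_n|$ and
\[
\rho_r=\frac{rw}{rw+n(1-w)}+O(LR^{-1/2}).
\]
The main term has modulus at most $2r/|d_n|$.
\item[(c)] If $d(S_n,S_n)\ge R^4$, then for all $r\ge1$ the entries of $S_r$ have
modulus at most $R^{-3/5}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Freeze the $(i,j)$ entry when its row or column is deleted. By (\ref{chain})
it is a martingale. While all entries are bounded by $\sigma\le1/2$, its
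increments are at most $2\sigma^2$ and their conditional variances are at most
\begin{equation}\label{entry}
4r^{-2}\|e_i^*S_r\|^2\|S_re_j\|^2\le4r^{-2}.
\end{equation}
Take $\sigma=R^{-2/5}$ and stop when some entry first exceeds $\sigma$.
By Freedman's inequality all stopped entries are w.o.p.\ $O(LR^{-1/2})=o(\sigma)$
for $r\ge R$. So the stopping does not occur.

(b) Since $SS'^*$ and $S'^*S$ are contractions, each of $\|E\|_2^2$,
$\sum|\alpha_b|^2$ and $\sum|\beta_a|^2$ is at most $2\Re d$. By the Cauchy
inequality, $\sum_{a,b}|\alpha_b\beta_aS_{ba}S'_{ba}|\le2|d|$. Hence (a) and
(\ref{drec}) give $|d^+-d|\lesssim1$ and
\[
\E_r(d^+-d)=-\frac{d^2}{r^2}+O\Big(\frac{|d|}{r^2}\Big),\qquad
\E_r|d^+-d|^2\lesssim\frac{|d|+|d|^2}{r^2}.
\]
Define $\delta_r$ by $1/\delta_r=1/d_n+1/r-1/n$. As $\Re(1/d_n)\ge1/(2n)$, the
modulus $|\delta_r|$ increases with $r$, and
$R/2\le|\delta_r|\le\min(2r,|d_n|)$ for $r\ge R$.

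Stop when $|d_s/\delta_s-1|>1/2$. Before that, Taylor's formula shows that the
increment of $1/d$ at stage $s$ has conditional mean
$s^{-2}+O(s^{-2}|\delta_s|^{-1})$, conditional variance
$O(s^{-2}|\delta_s|^{-2})$ and modulus $O(R^{-1}|\delta_s|^{-1})$. Summing over
$s>r$ and using Freedman's inequality, we get
\[
|1/d_r-1/\delta_r|\lesssim LR^{-1/2}|\delta_r|^{-1}
\]
w.o.p., up to and including the stopping time. So again there is no stopping,
and $d_r=\delta_r(1+O(LR^{-1/2}))$. The main term in (b) equals
$1-\delta_r/r=w\delta_r/d_n$.

(c) Take $S'=S$. For $R\le r\le R^3$, part (b) gives $\rho_r\le1/4$. If $y$ is a
row of $S$, then by (\ref{RR})
\[
\|y\cR\|^2=\|y\|^2+2\Re\big(hy_a(Sy^*)_b\big)-|h|^2\alpha_b|y_a|^2 .
\]
The conditional mean of this is at most $(1-\frac3{4r})\|y\|^2$. By (a), the
deviation from the mean is $O(R^{-2/5})$, with variance
$O(r^{-2}+R^{-4/5}r^{-1})$. Iterate from stage $\lfloor R^3\rfloor$ and apply
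Freedman's inequality to the weighted sum of the deviations. W.o.p.\ every
surviving row at stage $r\ge R$ has squared norm
$O((r/R^3)^{3/4}+L^2R^{-2/5})$. This is at most $R^{-1/3}$ if $r\le R^2$. The
columns are treated in the same way, using (\ref{LL}).

Now repeat the proof of (a) with $\sigma=R^{-3/5}$, down to $r=1$. The stages
$r>R^2$, $R<r\le R^2$ and $r\le R$ contribute $O(R^{-2})$, $O(R^{-5/3})$ and
$O(R\sigma^4)$ to the sum of (\ref{entry}). The total is $O(R^{-7/5})$, so the
stopped entries are $O(LR^{-7/10})=o(\sigma)$ w.o.p.
\end{proof}

Our initial matrices will be fixed matrices multiplied by a parameter $z$
running over a circle. The chains are polynomially Lipschitz in $z$. Using a
net, the estimates of Lemma \ref{law} therefore hold w.o.p.\ for all values of
the parameters at once, up to constant factors. We write $\oint$ for the mean
value over the circle.

\section{Asymptotics of the traces of powers}

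A set of $n$ distinct points $e^{\im\theta_j}$ can be written uniquely in the form
\begin{equation}\label{coord}
\theta_j=\frac{2\pi j}n+\vartheta+\frac{x_j}{\sqrt n},\qquad
0\le\vartheta<\frac{2\pi}n,\qquad\sum_{j=1}^nx_j=0,
\end{equation}
with $\theta_1<\dots<\theta_n<\theta_1+2\pi$. Indeed, the increasing sequence
with $\theta_{j+n}=\theta_j+2\pi$ is determined up to a shift of the index, and a
shift by one changes $\vartheta$ by $2\pi/n$. Let $\Omega$ be the convex set of
those admissible $x$ for which $\max|x_j|<L^2/\sqrt n$. Note that $\|x\|\le L^2$
on $\Omega$.

Take $S_n=zW$ with $|z|<1$. From (\ref{det}) we have
\begin{equation}\label{logdet}
\sum_{k\ge1}\frac{z^k}k\Tr U^k=-\sum_{j}\log(1-ze^{\im\theta_j})
=-\sum_{r}\log(1-\omega_r\gamma_r(z)).
\end{equation}
The terms of the last sum are martingale differences, and
$\E_r|\gamma_r|^2\le1/r$.

\begin{lemma}\label{rigid}
W.o.p.\ the eigenvalues of $Q$ satisfy $x\in\Omega$.
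\end{lemma}

\begin{proof}
We have $|\Im\log(1-\omega\gamma)|\le\pi|\gamma|/2$. By Freedman's inequality the
imaginary part of (\ref{logdet}) is w.o.p.\ $O(L\sqrt{\log n})$, with a
probability bound independent of $z$. Letting $z\to e^{-\im\phi}$, we get the
same for each fixed $\phi$, since $e^{\im\phi}$ is almost surely not an
eigenvalue. If $\theta_l<\phi<\theta_{l+1}$, then
\[
2\Im\sum_j\log(1-e^{\im(\theta_j-\phi)})
=\sum_{j=l+1}^{l+n}(\theta_j-\phi-\pi)=2\pi l-n\phi+O(1).
\]
Applying this to $\phi\in(2\pi/n)\Z$ gives
$\theta_j=2\pi j/n+O(L\sqrt{\log n}/n)$ for all $j$.
\end{proof}

The next statement is a quantitative version, for the matrices $WM$, of the
theorem on traces in \cite{DS,PR}.

\begin{theorem}\label{clt}
Let $2\le K\le n^{1/100}$ and let $\zeta_k$ be independent standard complex
normal variables. If the derivatives of orders $1,2,3$ of $u:\C^{K-1}\to\R$ have
norm at most $1$, then
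\[
\Big|\E u\big((k^{-1}\Tr U^k)_{k<K}\big)-\E u\big((k^{-1/2}\zeta_k)_{k<K}\big)\Big|
\lesssim K^2n^{-1/110}.
\]
\end{theorem}

\begin{proof}
Use Lemma \ref{law} with $R=n^{1/11}$ on the circle $|z|=1-1/K$. The vector of
the first $K$ Taylor coefficients of a function has norm at most a constant times
the $L^2$ norm of the function on this circle. Replace the last sum in
(\ref{logdet}), with its sign, by $\sum_{r>R}\omega_r\gamma_r(z)$. By
orthogonality of martingale differences and Lemma \ref{law}(c), the mean square
error is $O(R^{-6/5}(R+\log n))=O(R^{-1/5})$.

Let $y_r\in\C^{K-1}$ be the coefficient vector of $\omega_r\gamma_r(z)$. Its
conditional law is invariant under multiplication by a phase, and
$\E_r\|y_r\|^3\lesssim R^{-3/5}/r$ w.o.p. Its conditional covariances are the
Taylor coefficients of $\E_r\gamma_r(z)\overline{\gamma_r(z')}=\rho_r/r$, where
$w=z\bar z'$. By Lemma \ref{law}(b) they are w.o.p.
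\[
\mathbf 1_{k=l}\,\frac1n\Big(1-\frac rn\Big)^{k-1}+O\Big(\frac{LR^{-1/2}}r\Big).
\]
Following Lindeberg, replace the $y_r$, beginning with the one uncovered last,
by independent complex normal vectors with these diagonal covariances. By
Taylor's formula the total error is
$O(K^2L^2R^{-1/2}+K^{3/2}n^{-1/2})$. The variances of the $k$th coordinate add up
to $1/k+O(R/n)$, and the claim follows.
\end{proof}

\section{Weighted traces}

In this section $A$ is a fixed self-adjoint matrix with $\|A\|\le1$ and
$\Tr A=0$. We study
\[
F_k=\Tr AU^k,\qquad F(z)=\sum_{k\ge1}F_kz^k .
\]
Let $S_r$ be the chain of $zW$, and let $X_r$ be the derivative at $s=0$ of the
chain of $z(I+sA)W$. By (\ref{diff}) and (\ref{det}),
\begin{equation}\label{Fmart}
X_n=zAW,\qquad X^+=\cL X\cR,\qquad F(z)=\sum_{r=1}^nh_r(X_r)_{b_ra_r}.
\end{equation}
For any matrix $D$ at stage $r$ we put $\tau(D)=\Tr DS^*$.

\begin{lemma}\label{step}
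Let $S,S^{(1)},S^{(2)}$ be contractions at stage $r$ with entries bounded by
$1/2$, and let $D_i^+=\cL^{(i)}D_i\cR$ for $i=1,2$. Then
\[
\E_r\Tr D_1^+(D_2^+)^*=
\Big(1-\frac{d(S,S)+d(S^{(1)},S^{(2)})}{r^2}\Big)\Tr D_1D_2^*+O(\kappa),
\]
where
$\kappa=r^{-3/2}\big(\|D_1\|_2\|D_2\|_2+|\tau(D_1)|\,\|D_2\|_2+
\|D_1\|_2|\tau(D_2)|\big)$.

If the three contractions coincide and $D_1=D_2=D$, then
$\|D^+\|_2^2\le\|D\|_2^2+\Delta$, where $\E_r\Delta=O(\kappa)$ and
$\E_r\Delta^2\lesssim r^{-2}\|D\|_2^4$.
\end{lemma}

\begin{proof}
We may suppose $\|D_1\|_2=\|D_2\|_2=1$. Insert (\ref{RR}) and (\ref{LL}) into
\[
\Tr D_1\cR\cR^*D_2^*\cL^{(2)*}\cL^{(1)}.
\]
Besides $\Tr D_1D_2^*$ there are fifteen terms. Each is a bounded coefficient
times one or two entries of matrices of Hilbert--Schmidt norm at most $1$, and
these matrices do not depend on $a,b,\omega$. An entry in position $(a,b)$ or
$(b,a)$ will be called mixed. It has mean square at most $r^{-2}$. An entry in
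position $(a,a)$ or $(b,b)$ has mean square at most $r^{-1}$.

Four terms consist of a single mixed entry with a coefficient $h$, $\bar h$,
$h^{(1)}$ or $\bar h^{(2)}$. They have mean zero. Two terms are
\begin{equation}\label{damp}
-|h|^2\alpha_b(D_2^*D_1)_{aa}-h^{(1)}\bar h^{(2)}\beta_a(D_1D_2^*)_{bb},
\end{equation}
where $\alpha_b$ refers to $(S,S)$ and $\beta_a$ to $(S^{(1)},S^{(2)})$. The
$\omega$-averages of $|h|^2$ and $h^{(1)}\bar h^{(2)}$ are $1+O(|\gamma|^2)$ and
$1+O(|\gamma^{(1)}\gamma^{(2)}|)$. Rows and columns of contractions have norm at
most $1$, so (\ref{damp}) gives the stated drift with error $O(r^{-2})$.

Nine terms contain two entries. In seven of them at least one entry is mixed, so
their absolute mean is $O(r^{-3/2})$. The other two are
\[
h\bar h^{(2)}(S^{(2)*}D_1)_{aa}(SD_2^*)_{bb},\qquad
\bar hh^{(1)}(D_1S^*)_{bb}(D_2^*S^{(1)})_{aa}.
\]
The $\omega$-averages of their coefficients are $1+O(|\gamma|)$, and replacing
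them by $1$ costs $O(r^{-3/2})$. The means then become
$r^{-2}\Tr(S^{(2)*}D_1)\overline{\tau(D_2)}$ and
$r^{-2}\tau(D_1)\Tr(D_2^*S^{(1)})$. They are $O(\kappa)$, because the two traces
written out are at most $\sqrt r$ in modulus.

For the last assertion, note that (\ref{damp}) is then non-positive. Let $\Delta$
be the sum of the other thirteen terms. Each has mean square $O(r^{-2})$; for the
last two this follows from the independence of $a$ and $b$.
\end{proof}

\begin{lemma}\label{X}
Let $R=n^\eta$ with $0<\eta\le1/11$, let $2\le K\le n/R^4$ and $|z|=1-1/K$. Put
$\Phi_r=\|X_r\|_2^2+|\tau(X_r)|^2/(\log n)^2$. Then
\[
\E\Phi_r\le n^{1+o(1)}\min\{1,(rK/n)^{3/2}\},\qquad \E\Phi_r^2\le n^{2+o(1)}.
\]
\end{lemma}

\begin{proof}
Here $d=d(S,S)$ and $d_n\ge n/K$. By Lemma \ref{law} we may assume that all
entries are small at all stages, and that $d_r\ge3r/4$ for $r\le n/(10K)$.

Differentiate (\ref{drec}) in $S$ in the direction $X$, keeping $S'$ fixed, and
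then put $S'=S$. The derivative of $h$ is $h^2X_{ba}$. For $\tau=\tau(X)$ we get
\[
\tau^+-\tau=-|h|^2\big(\beta_a(XS^*)_{bb}+\alpha_b(S^*X)_{aa}\big)+\cdots,
\]
where the omitted terms are bounded multiples of mixed entries of $X$, $XS^*S$,
$SS^*X$ and $S^*XS^*$. Hence $|\tau^+-\tau|\lesssim\|X\|_2$ and
\[
\E_r\tau^+=\Big(1-\frac{2d}{r^2}\Big)\tau+O\Big(\frac{\|X\|_2}r\Big),\qquad
\E_r|\tau^+-\tau|^2\lesssim\frac{\|X\|_2^2}r .
\]
Let $\epsilon_r=r^{-3/2}\log n+(r\log n)^{-1}$. Together with Lemma \ref{step},
these estimates give
\[
\E_r\Phi^+\le(1-2d/r^2+C\epsilon_r)\Phi .
\]
They also give $0\le\Phi^+\le\Phi+\Delta'$, where
$\Delta'=\Delta+(|\tau^+|^2-|\tau|^2)/(\log n)^2$ satisfies
$\E_r\Delta'\le C\epsilon_r\Phi$ and $\E_r\Delta'^2\le C\epsilon_r\Phi^2$. So
$\E_r(\Phi^+)^2\le(1+3C\epsilon_r)\Phi^2$. Since $\Phi_n\le n$ and
$\prod_r(1+C'\epsilon_r)\le\exp(O((\log n)^{2/3}))$ for each fixed $C'$, both
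claims follow by iteration.
\end{proof}

\begin{lemma}\label{diag}
Let $\psi_j$ be orthonormal eigenvectors of $U$ and $\chi_j=\psi_j^*A\psi_j$. For
every $\varepsilon>0$ and $1\le K\le n^{1-\varepsilon}$,
\[
\E\sum_j\chi_j^4\lesssim n^{-1+\varepsilon},\qquad
\E\sum_{k<2K}|F_k|^2\lesssim n^\varepsilon K .
\]
\end{lemma}

\begin{proof}
We use Lemma \ref{X} with $\eta$ small compared with $\varepsilon$. We may assume
$K\ge2$. On $|z|=1-1/K$, formula (\ref{Fmart}) gives
$\E|F(z)|^2\lesssim1+\sum_rr^{-2}\E\Phi_r\le n^{o(1)}K$. Parseval's identity
yields the second claim.

For the first claim take $K=n/R^4$, $|z|=1-1/K$ and
\[
J=(I-zU)^{-1}zAU(I-zU)^{-1}.
\]
This is the derivative of $(I-z(I+sA)U)^{-1}$ at $s=0$. Therefore
\[
J_2=(I-S_2M_2)^{-1}X_2M_2(I-S_2M_2)^{-1}
\]
is a $2\times2$ principal submatrix of $J$. Its index set is uniformly
distributed and independent of $M$, so
$\|J\|_2^2\le n^2\E(\|J_2\|_2^2\mid M)$. By Lemma \ref{law}(c) we have
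$\|J_2\|_2\lesssim\|X_2\|_2$ w.o.p. Hence $\E\|J\|_2^4\le n^{6+o(1)}$. On the
other hand, the diagonal entries of $J$ in the eigenbasis give
\[
\oint\|J\|_2^4\ge\sum_j\chi_j^4\oint\frac{|z|^4}{|1-ze^{\im\theta_j}|^8}
\gtrsim K^7\sum_j\chi_j^4 .
\]
Thus $\E\sum\chi_j^4\le R^{28}n^{-1+o(1)}$.
\end{proof}

By the lemma, the vector $(F_k)_{K\le k<2K}$ has length at most about $\sqrt K$.
We now show that its component in any prescribed direction is much smaller than
$\sqrt K$. For the rest of the paper we fix
\[
N=n^{10^{-5}},\qquad R=N^{12}.
\]

\begin{lemma}\label{spread}
Let $R^2\le K\le n/R^5$. There is an event $\mathcal G_K$ of probability at least
$1-N^{-1/11}$ such that for every deterministic vector $v=(v_k)_{K\le k<2K}$,
\[
\Prob\Big(\mathcal G_K,\ \Big|\sum_kv_kF_k\Big|>32N^{-1/5}\sqrt K\,\|v\|\Big)
\le e^{-\sqrt N}.
\]
\end{lemma}

\begin{proof}
We replace the derivative $X$ by a difference quotient, to which Lemma \ref{law}
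applies. Put $t=(KN^4)^{-1/2}$, so that $nt^2\ge R^4$. Let $S'$ be the chain of
\[
S'_n=\frac{z(I+\im tA)W}{1+t^2},\qquad\text{and let}\qquad
D_r=\frac{S_r'-S_r}{\im t}.
\]
We have $\|S_n'\|\le|z|$, and the entries of $S'_n$ are at most
$n^{-1/10}+t\le1/R$. By (\ref{diff}), $D^+=\cL'D\cR$.

First let $|z|=1-t^2$. Since $\Tr A=0$, the initial values of $d(S,S)$,
$d(S',S)$ and $d(S',S')$ lie between $nt^2$ and $4nt^2$. By Lemma \ref{law}(b)
they remain $O(nt^2)$ for $r\ge R$ w.o.p. Now
\[
t^2\|D\|_2^2=2\Re d(S',S)-d(S,S)-d(S',S'),\qquad
\im t\,\tau(D)=d(S,S)-d(S',S).
\]
So $\|D_r\|_2^2\lesssim n$ and $|\tau(D_r)|\lesssim nt$. Apply Lemma \ref{step}
to the pairs $(D,D)$, $(D,X)$, $(X,X)$, and use Lemma \ref{X} with $t^{-2}$ in
place of $K$. At stage $r\ge nt^2$ the expected increment of $\|D-X\|_2^2$ is at
most
\[
n^{1+o(1)}\big(nt^2r^{-2}+(nt^2)^{1/2}r^{-3/2}\big).
\]
Initially $\|D_n-X_n\|_2^2\lesssim nt^2$. Therefore
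\begin{equation}\label{DX}
\E\oint\|D_r-X_r\|_2^2\le n^{1+o(1)}(nt^2/r)^{1/2}\qquad(r\ge nt^2).
\end{equation}
As $D_r-X_r$ is holomorphic in $z$, the same bound holds on the smaller circle
$|z|=1-1/K$. We work on that circle from now on.

Let $\mathcal I$ be the set of stages with $n/(KN)<r\le nN/K$, and put
\[
F^\circ(z)=\sum_{r\in\mathcal I}\omega_r(D_r(z))_{b_ra_r}.
\]
We compare this with (\ref{Fmart}) in mean square. By Lemma \ref{X} the stages
outside $\mathcal I$ contribute at most $n^{o(1)}KN^{-1/2}$. Replacing $h$ by
$\omega$ costs $n^{o(1)}KR^{-6/5}$. By (\ref{DX}), replacing $X$ by $D$ costs
$n^{o(1)}KN\cdot N^{-3/2}$. Hence
$\E\oint|F-F^\circ|^2\le n^{o(1)}KN^{-1/2}$. Let $\mathcal G_K$ be the event that
\[
\oint|F-F^\circ|^2\le KN^{-2/5}
\]
and that the estimates of Lemma \ref{law} hold for all the chains $S(z),S'(z)$
on our circle and all their pairs. By Markov's inequality it has the required
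probability.

Fix a function $g$ with $\oint|g|^2=1$ and consider the martingale sum
$\oint gF^\circ$. On $\mathcal G_K$ its increments are
$O(R^{-3/5}/t)$, hence at most $\sqrt K/N$. Its conditional variances are
\[
r^{-2}\oint\!\oint g(z)\overline{g(z')}\,\Tr D_r(z)D_r(z')^*.
\]
The trace is $rt^{-2}$ times a signed sum of four quantities $\rho_r$. Each has
initial value $cz\bar z'$ with $0<c\le1$, and so $|d_n|\ge n|1-z\bar z'|/2$. By
Lemma \ref{law}(b),
\[
r^{-2}|\Tr D_r(z)D_r(z')^*|\lesssim
t^{-2}\Big(\frac1{n|1-z\bar z'|}+\frac{LR^{-1/2}}r\Big).
\]
The mean of $|1-z\bar z'|^{-1}$ in either variable is $O(\log n)$. By Schur's
test the conditional variances add up to
\[
O\big(KN^4(NK^{-1}\log n+L^2R^{-1/2})\big),
\]
which is at most $K/N$. Freedman's inequality gives
$\Prob(\mathcal G_K,\,|\oint gF^\circ|>N^{-1/5}\sqrt K)\le e^{-\sqrt N}$.
Finally, $\sum v_kF_k=\oint gF$ with $g=\sum v_kz^{-k}$, and the $L^2$ norm of
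this $g$ is at most $16\|v\|$.
\end{proof}

\section{The joint eigenvalue density}

We return to $Q=Q(Z)$. Write $Z=QT$ and $Q=\Psi\Diag(e^{\im\theta_j})\Psi^*$,
with the $\theta_j$ as in (\ref{coord}). The columns of $\Psi$ are given
independent uniform phases. Put $\xi=(\Psi,T)$, and for $y\in\R^n$ define
\[
Z_\xi(y)=\Psi\Diag\big(e^{\im(2\pi j/n+y_j/\sqrt n)}\big)\Psi^*T,\qquad
\varphi_\xi(y)=\log p(Z_\xi(y)).
\]
Let $\nu$ be the distribution of $x$ for a Haar unitary. By (\ref{equiv}) and
the unitary invariance of Lebesgue measure, the latter is the product of Haar
measure for $Q$ and a measure $\lambda(dT)$. Also $p(e^{\im\vartheta}Z)=p(Z)$.
So Weyl's formula shows that $\vartheta$ is uniform and independent of $(x,\xi)$,
and that $(x,\xi)$ has the distribution
\begin{equation}\label{joint}
e^{\varphi_\xi(x)}\,\nu(dx)\,d\Psi\,\lambda(dT),
\end{equation}
where $d\Psi$ is Haar measure.

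For $v$ in $\R^n_0=\{v\in\R^n:\sum v_j=0\}$ let
\[
\hat v_k=\frac1{\sqrt n}\sum_je^{2\pi\im jk/n}v_j,\qquad
\|v\|_\pm^2=\sum_{-n/2<k\le n/2,\ k\ne0}|k|^{\pm1}|\hat v_k|^2 .
\]
The two norms are dual to each other. Choose powers of two $K_1\in[R^2,2R^2)$ and
$K_2\in(n/(2R^5),n/R^5]$. Let $\Pi$ be the projection onto the frequencies
$|k|<K_1$, and put $\Lambda=N^{1/100}$. The force mentioned in the introduction
is
\[
m_\xi=\nabla\varphi_\xi(0)\in\R^n_0 .
\]

\begin{lemma}\label{force}
There is a set $\Xi$ with $\Prob(\xi\notin\Xi)\le n^{-c}$ such that
\begin{equation}\label{f1}
\|m_\xi\|_-\le\Lambda,\qquad\|\nabla\varphi_\xi(y)-m_\xi\|\le\Lambda
\qquad(\xi\in\Xi,\ y\in\Omega).
\end{equation}
Moreover, for every deterministic $v\in\R_0^n$ with $\Pi v=0$,
\begin{equation}\label{f2}
\Prob\big(\xi\in\Xi,\ |\la m_\xi,v\ra|>N^{-1/6}\|v\|_+\big)\le e^{-\sqrt N/2}.
\end{equation}
\end{lemma}

\begin{proof}
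Let $F_k=\Tr A(Z)Q^k$ and $\chi_j=(\Psi^*A(Z)\Psi)_{jj}$. By Lemma \ref{flat},
(\ref{norms}) and (\ref{coupling}), the results of Sect.~5 apply to them up to
constant factors. Define $\varepsilon$ by $n^{10\varepsilon}=\Lambda$. Let
$\mathcal G$ be the event on which
\begin{itemize}
\item Lemma \ref{flat} and (\ref{norms}) hold for $Z_0$ and $Z$, and $x\in\Omega$;
\item $\sum\chi_j^4\le n^{-1+2\varepsilon}$, and
$\sum_{k<2K}|F_k|^2\le n^{2\varepsilon}K$ for all dyadic $K\le n^{1-\varepsilon}$;
\item $\mathcal G_K$ occurs for all d]yadic $K$ with $K_1\le K<K_2$.
\end{itemize}
By Lemmas \ref{rigid}, \ref{diag} and \ref{spread}, its probability is at least
$1-n^{-c}$. We proceed in four steps.

\emph{Step 1: the Hessian.} Suppose that $\mathcal G$ occurs and
$\max|y_j|\le1$. Then $\|Z_\xi(y)-Z_\xi(x)\|\lesssim1$. Hence the entries of
$Z_\xi(y)$ are $O(L)$, and by (A2)
\[
\|\Gamma(Z_\xi(y))-\Gamma(Z_\xi(x))\|_2\le L^C\sqrt n .
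\]
The first two derivatives of $Z_\xi(y)$ in a direction $v$ are $\im HZ_\xi(y)$ and
$-H^2Z_\xi(y)$, where $H=n^{-1/2}\Psi\Diag(v)\Psi^*$. The first has
Hilbert--Schmidt norm $O(\|v\|)$, and the second has trace norm
$O(\|v\|^2/\sqrt n)$. It follows that
\begin{equation}\label{hess}
\|\nabla^2\varphi_\xi(y)\|\le L^C\qquad(\max|y_j|\le1).
\end{equation}
So $\nabla\varphi_\xi$ is within $L^C$ of $m_\xi$ on $\Omega$. By (\ref{score}),
$\nabla\varphi_\xi(x)=\sqrt n\,\chi$, and $\|\chi\|\le n^{\varepsilon/2}$. Thus
\begin{equation}\label{msize}
\|m_\xi\|\le n^{1/2+\varepsilon},\qquad\max_j|(m_\xi)_j|\le n^{1/3}.
\end{equation}
We call $\xi$ \emph{regular} if (\ref{hess}) and (\ref{msize}) hold.

\emph{Step 2: low and middle frequencies.} Put $s_j=\theta_j-2\pi j/n=O(L^2/n)$.
Then $F_k=\sum_je^{2\pi\im jk/n}e^{\im ks_j}\chi_j$. Expand $e^{\im ks_j}$ in its
power series and apply Parseval's identity to each term. On $\mathcal G$ we get,
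for $K\le n^{1-\varepsilon}$,
\begin{equation}\label{mF}
\Big(\sum_{K\le k<2K}|(\widehat{m_\xi})_k-F_k|^2\Big)^{1/2}
\lesssim L^C+KL^2n^{(\varepsilon-1)/2}.
\end{equation}
Using (\ref{msize}) for the frequencies above $n^{1-\varepsilon}$, we conclude
that $\|m_\xi\|_-\le\Lambda$ on $\mathcal G$.

For $K_1\le K<K_2$ the right side of (\ref{mF}) is at most $\sqrt K/N$. Let $v$ be
supported on the frequencies $K_1\le|k|<K_2$. Apply Lemma \ref{spread} to each
dyadic block and sum by the Cauchy inequality. This gives
\begin{equation}\label{mid}
\Prob\big(\mathcal G,\ |\la m_\xi,v\ra|>LN^{-1/5}\|v\|_+\big)\le Le^{-\sqrt N}.
\end{equation}

\emph{Step 3: high frequencies.} Let $v$ be supported on $|k|\ge K_2$. Here we
permute neighbouring eigenvectors. Divide $\{1,\dots,n\}$ into intervals of
lengths between $\ell=\lceil R^{20}\rceil$ and $2\ell$. Note that
$\ell\le n^{1/400}$. For a permutation $\sigma$ preserving each interval, let
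$\xi^\sigma$ be obtained by replacing the $j$th column of $\Psi$ by the
$\sigma(j)$th. Then $\varphi_{\xi^\sigma}(y)=\varphi_\xi(y^\sigma)$, where
\[
y^\sigma_{\sigma(j)}=y_j+2\pi(j-\sigma(j))/\sqrt n .
\]
For $y\in\Omega$ the coordinates of $y^\sigma$ are $O(\ell/\sqrt n)$.

Condition on $x\in\Omega$ and on the orbit of $\xi$ under these permutations.
Suppose that the orbit contains a regular element $\xi_0$, as it does on
$\mathcal G$, and write $m=m_{\xi_0}$. The measure $d\Psi$ is invariant. So by
(\ref{joint}) and (\ref{hess}), $\xi=\xi_0^\sigma$ with conditional probability
proportional to
\[
\exp\big(\la m,x^\sigma\ra+O(L^C\ell^2)\big).
\]
For uniform $\sigma$, the variable $\la m,x^\sigma\ra$ is a sum of independent
terms, one for each interval. The squares of their bounds add up to
$O(\ell^3\|m\|^2/n)$. By Hoeffding's and Jensen's inequalities, the conditional
density of $\sigma$ with respect to the uniform law has $L^2$ norm at most
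$\exp(C\Lambda\ell^3)\le\exp(n^{1/100})$.

By (\ref{hess}) again,
\[
\la m_{\xi_0^\sigma},v\ra=\sum_jm_{\sigma(j)}v_j+O(L^C\ell\|v\|).
\]
For uniform $\sigma$ the sum has mean $\la m,\bar v\ra$, where $\bar v$ is
obtained by averaging $v$ over each interval. By Hoeffding's inequality and
(\ref{msize}), it deviates from its mean by more than $n^{2/5}\|v\|$ with
probability at most $2\exp(-cn^{2/15}/\ell)$. By the Cauchy inequality, the
conditional probability of this deviation is at most $\exp(-n^{1/10})$.

Because of its frequency support, $v_j=w_j-w_{j-1}$ for a periodic $w$ with
$\|w\|\lesssim R^5\|v\|$. Hence
$\|\bar v\|\lesssim\|w\|/\sqrt\ell\lesssim R^{-5}\|v\|$. Also
$\|v\|\lesssim R^{5/2}n^{-1/2}\|v\|_+$. Altogether,
\begin{equation}\label{high}
\Prob\big(\mathcal G,\ |\la m_\xi,v\ra|>N^{-1}\|v\|_+\big)\le\exp(-n^{1/10}).
\end{equation}

\emph{Step 4: the set $\Xi$.} Let
$\Xi=\{\xi:\Prob(\mathcal G\mid\xi)\ge1/2\}$. Then
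$\Prob(\xi\notin\Xi)\le2\Prob(\mathcal G^c)$. The inequalities (\ref{f1}) concern
$\xi$ alone and hold on $\mathcal G$, so they hold on $\Xi$ after a null set is
removed. For every set $B$ we have
$\Prob(\xi\in\Xi\cap B)\le2\Prob(\mathcal G,\ \xi\in B)$. Thus (\ref{mid}) and
(\ref{high}) imply (\ref{f2}).
\end{proof}

Write $S(\mu\,|\,\nu')$ for relative entropy. We need the Bakry--\'Emery
inequality in the following form \cite{BE,BL}. Let the probability measure
$\nu'$ have a density $e^{-\mathcal E}$ on a convex open set, with
$\nabla^2\mathcal E\ge H$ for a constant positive definite matrix $H$. Then for
every positive $C^1$ probability density $f$ with respect to $\nu'$,
\begin{equation}\label{lsi}
S(f\nu'\,|\,\nu')\le\frac12\int\la\nabla\log f,H^{-1}\nabla\log f\ra f\,d\nu'.
\end{equation}

\begin{lemma}\label{convex}
The density $e^{-\mathcal E}$ of $\nu$ satisfies
$\la v,\nabla^2\mathcal E\,v\ra\ge L^{-4}\|v\|_+^2$ on $\Omega$.
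\end{lemma}

\begin{proof}
By (\ref{weyl}),
\[
\la v,\nabla^2\mathcal E\,v\ra=
\frac1n\sum_{j<l}\frac{(v_j-v_l)^2}{2\sin^2((\theta_j-\theta_l)/2)} .
\]
At $x=0$ this equals $\sum_k|k|(1-|k|/n)|\hat v_k|^2\ge\|v\|_+^2/2$, because
\[
\sum_{j=1}^{n-1}\frac{\sin^2(\pi jk/n)}{\sin^2(\pi j/n)}=k(n-k)\qquad(0\le k\le n).
\]
On $\Omega$ each sine is in modulus at most $1+L^2/2$ times its value at $x=0$.
\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A3). Let $Q$ be the Gram--Schmidt orthonormalization of $Z$ or the
unitary factor of its polar decomposition. Then the total variation distance
between the distribution of the unordered eigenvalues of $Q$ and the distribution
(\ref{weyl}) is at most $Cn^{-c}$. Here $c>0$ is an absolute constant and $C$
depends only on $V$.
\end{theorem}

\begin{proof}
The variable $\vartheta$ is uniform and independent of $x$ in both models. So it
is enough to compare the distribution of $x$ with $\nu$. Let $\nu_0$ be $\nu$
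conditioned on $\Omega$, and let $\Prob_0$ be the law of $(x,\xi)$ conditioned on
$\Omega\times\Xi$. By Lemmas \ref{rigid} and \ref{force}, conditioning changes
these laws by $O(n^{-c})$. Here and below we use that the Haar case is the
special case of Gaussian $Z$. By (\ref{joint}),
\[
\Prob_0(dx,d\xi)=f_\xi(x)\,\nu_0(dx)\,\pi_0(d\xi),
\]
where $\pi_0$ is a probability measure on $\Xi$ and $f_\xi$ is the probability
density proportional to $e^{\varphi_\xi}$. The marginal of $x$ is $\mu_0=f\nu_0$
with $f=\int f_\xi\,d\pi_0$. Put
\[
g(x)=\nabla\log f(x)=\E_0(\nabla\varphi_\xi(x)\mid x),\qquad
\bar m(x)=\E_0(m_\xi\mid x).
\]
By (\ref{f1}), $\|g-\bar m\|\le\Lambda$, $\|\bar m\|_-\le\Lambda$ and
$\|g\|_-\le2\Lambda$.

First we show that $x$ carries little information about $\xi$. From
(\ref{lsi}), Lemma \ref{convex} and (\ref{f1}),
\[
S(\Prob_0\,|\,\nu_0\otimes\pi_0)=\int S(f_\xi\nu_0\,|\,\nu_0)\,d\pi_0
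\le2L^4\Lambda^2\le\Lambda^3 .
\]
Choose $v(x)$ measurably with $\Pi v(x)=0$, $\|v(x)\|_+=1$ and
$\la\bar m(x),v(x)\ra=\|(I-\Pi)\bar m(x)\|_-$. Consider the event
$B=\{\la m_\xi,v(x)\ra>N^{-1/6}\}$. Under the product measure $v(x)$ is
independent of $\xi$, so (\ref{f2}) gives
$(\nu_0\otimes\pi_0)(B)\le e^{-\sqrt N/3}$. By the entropy inequality,
\[
\Prob_0(B)\le\frac{S(\Prob_0\,|\,\nu_0\otimes\pi_0)+\log2}{\sqrt N/3}
\lesssim\Lambda^3N^{-1/2}.
\]
Hence $\E_0\|(I-\Pi)\bar m\|_-=\E_0\la m_\xi,v(x)\ra\lesssim N^{-1/6}$. It follows
that
\begin{equation}\label{gsmall}
\E_0\|(I-\Pi)g\|_-^2\lesssim\Lambda N^{-1/6}+\Lambda^2/K_1,\qquad
\|\Pi g\|^2\le4K_1\Lambda^2 .
\end{equation}

Next we separate the low frequencies. Let $Y=\Pi x+G/K_1$, where $G$ is an
independent standard normal vector in the range of $\Pi$. Given $Y$, the
conditional law $\nu_0^Y$ has the additional factor
$\exp(-K_1^2\|\Pi x-Y\|^2/2)$. So (\ref{lsi}) applies to it with the quadratic form
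\[
L^{-4}\|(I-\Pi)v\|_+^2+K_1^2\|\Pi v\|^2 .
\]
The density of $\mu_0^Y$ with respect to $\nu_0^Y$ is proportional to $f$.
Therefore, by (\ref{gsmall}),
\[
\E_0S(\mu_0^Y\,|\,\nu_0^Y)\le
L^4\,\E_0\|(I-\Pi)g\|_-^2+K_1^{-2}\,\E_0\|\Pi g\|^2\lesssim N^{-1/7}.
\]
By Pinsker's inequality, the total variation distance of $\mu_0$ and $\nu_0$ is
at most $O(N^{-1/14})$ plus the distance between the two laws of $Y$.

It remains to bound that distance. For $x\in\Omega$ and $1\le k<K_1$, expanding
the exponentials gives
\[
k^{-1}\Tr Q^k=\im\hat x_k+O(kL^4/n).
\]
For any Borel set $B'$, the function $y\mapsto\Prob(y+G/K_1\in B')$ has
derivatives of orders $1,2,3$ of norm $O(K_1^3)$. Apply Theorem \ref{clt} to both
models, through (\ref{coupling}) and Lemma \ref{flat}. The two laws of $Y$ are
then within $O(K_1^5n^{-1/110}+n^{-c})$ in total variation. Since
$K_1^5\lesssim n^{0.0012}$, the proof is complete.
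\end{proof}

Total variation distance does not increase under measurable maps. So the known
results on Haar unitaries can be transferred without further argument.

\begin{corollary}
Under the assumptions of Theorem \ref{main} the following hold.
\begin{itemize}
\item[(i)] Uniformly in $m\ge n$, the spectrum of $Q^m$ is within $O(n^{-c})$ in
total variation of a set of $n$ independent uniform points of the circle.
\item[(ii)] Every sequence of measurable functions of the spectrum which
converges in distribution for Haar unitaries has the same limit for $Q$.
\end{itemize}
\end{corollary}

\begin{proof}
For a Haar unitary the distance in (i) is zero, by a theorem of Rains \cite{Ra};
see also \cite{PR}. Both claims now follow from Theorem \ref{main}.
\end{proof}

Part (ii) covers convergence to the sine process, the smallest and largest gaps
\cite{BB}, the central limit theorem for the logarithm of the characteristic
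polynomial \cite{KS}, and the limit law of its maximum \cite{PZ}.

Some continuity of the entries is necessary for Theorem \ref{main}, since for a
discrete distribution the distance equals $1$. Rotation invariance is essential
to our proof, and we make no claim for real entries or for complex entries
without this symmetry. The exponent $c$ obtained above is very small and has not
been optimized.

\begin{thebibliography}{99}
\bibitem{BE} D. Bakry and M. \'Emery, Diffusions hypercontractives,
\emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123 (1985), 177--206.
\bibitem{BB} G. Ben Arous and P. Bourgade, Extreme gaps between eigenvalues of
random matrices, \emph{Ann. Probab.} 41 (2013), 2648--2681.
\bibitem{BL} S. Bobkov and M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and
to logarithmic Sobolev inequalities, \emph{Geom. Funct. Anal.} 10 (2000), 1028--1052.
\bibitem{BHNY} P. Bourgade, C. Hughes, A. Nikeghbali and M. Yor, The
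characteristic polynomial of a random unitary matrix: a probabilistic approach,
\emph{Duke Math. J.} 145 (2008), 45--69.
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Eigenstate
thermalization hypothesis for Wigner matrices, \emph{Comm. Math. Phys.} 388
(2021), 1005--1048.
\bibitem{DS} P. Diaconis and M. Shahshahani, On the eigenvalues of random
matrices, \emph{J. Appl. Probab.} 31A (1994), 49--62.
\bibitem{EM} A. El Alaoui and A. Montanari, An information-theoretic view of
stochastic localization, \emph{IEEE Trans. Inform. Theory} 68 (2022), 7423--7426.
\bibitem{ESY} L. Erd\H os, B. Schlein and H.-T. Yau, Universality of random
matrices and local relaxation flow, \emph{Invent. Math.} 185 (2011), 75--119.
\bibitem{Fr} D. Freedman, On tail probabilities for martingales,
\emph{Ann. Probab.} 3 (1975), 100--118.
\bibitem{HHW} Y. He, J. Huang and X. Wang, Bulk universality of random regular
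graphs, arXiv:2610.08127.
\bibitem{Ji} T. Jiang, How many entries of a typical orthogonal matrix can be
approximated by independent normals?, \emph{Ann. Probab.} 34 (2006), 1497--1529.
\bibitem{JL} K. Johansson and G. Lambert, Multivariate normal approximation for
traces of random unitary matrices, arXiv:2002.01879.
\bibitem{KS} J. Keating and N. Snaith, Random matrix theory and
$\zeta(1/2+\im t)$, \emph{Comm. Math. Phys.} 214 (2000), 57--89.
\bibitem{La} R. Lata\l a, Some estimates of norms of random matrices,
\emph{Proc. Amer. Math. Soc.} 133 (2005), 1273--1282.
\bibitem{Le} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer.
Math. Soc., 2001.
\bibitem{MO} A. Maltsev and M. Osman, Mesoscopic linear statistics for two
ensembles of random generalised quantum graphs, arXiv:2607.02356.
\bibitem{Me} F. Mezzadri, How to generate random matrices from the classical
compact groups, \emph{Notices Amer. Math. Soc.} 54 (2007), 592--604.
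\bibitem{Ne} Yu. Neretin, Hua-type integrals over unitary groups and over
projective limits of unitary groups, \emph{Duke Math. J.} 114 (2002), 239--266.
\bibitem{PZ} E. Paquette and O. Zeitouni, The extremal landscape for the
C$\beta$E ensemble, arXiv:2209.06743.
\bibitem{PR} D. Petz and J. R\'effy, On asymptotics of large Haar distributed
unitary matrices, \emph{Period. Math. Hungar.} 49 (2004), 103--117.
\bibitem{Ra} E. Rains, High powers of random elements of compact Lie groups,
\emph{Probab. Theory Related Fields} 107 (1997), 219--241.
\bibitem{TV} T. Tao and V. Vu, Random matrices: universality of local eigenvalue
statistics, \emph{Acta Math.} 206 (2011), 127--204.
\end{thebibliography}

\end{document}
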